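\documentclass[a4paper,12pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{A short proof of geometric lower bounds for the\\
steady-state occupancy of processing networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We study ergodic networks in which dispatchers send Poisson streams of tasks to
exponential single-server queues along the edges of a bipartite graph. For
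shortest-queue routing, Goldsztajn and Ferragut proved two geometric lower bounds
on the mean fraction of servers with at least $i$ tasks. Each depends on a
flexibility metric of the graph, a lower bound on the arrival rates and an upper
bound on the service rates. We derive both from one inequality, whose proof
consists of a flow balance identity and the pigeonhole principle. No
monotonicity theorem for networks is needed. The argument improves the second
bound, works for all $i \geq 1$, and applies to any routing policy that is a
possibly randomized function of the current queue lengths.

\medskip
\noindent\textit{Key words:} load balancing, compatibility constraints, flow
balance, occupancy bounds.
\end{abstract}

\section{Introduction}
\label{sec: introduction}

How long the queues of a parallel-server system grow depends on how much choice is
available when a task is routed. If every task may go to every server, then a
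little choice goes a long way. In the many-server limit at a fixed subcritical
load, joining the shorter of two sampled queues makes the queue length tail doubly
exponential \cite{mitzenmacher,vvedenskaya}, and under the Join-the-Shortest-Queue
(JSQ) policy almost no task waits. We refer to \cite{survey} for this theory.

When tasks can only be served where their data is stored, the available choices
are described by a compatibility graph. Several papers show that the performance
of the unconstrained system survives on suitably connected graphs with diverging
degrees; see \cite{budhiraja,mukherjee,rutten,weng}. In the opposite direction,
Mukherjee, Borst and van Leeuwaarden \cite{mukherjee} showed, for graphs on the
set of servers, that a positive fraction of vertices of bounded degree rules out
the fluid limit of JSQ.

Goldsztajn and Ferragut \cite{gf} obtained a quantitative steady-state converse
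for JSQ on bipartite graphs. They bounded the mean occupancy from below by two
geometric sequences, governed by flexibility metrics $\alpha_G$ and $\beta_G$.
Their proof, the only one known to us, transforms the network into disjoint
single-dispatcher systems and relies on stochastic monotonicity results from
\cite{skewed} to compare the queues before and after. The bound for $\beta_G$
needs a second transformation and a truncation of the degrees.

In this paper we obtain both bounds without transforming the network. To each edge
we attach a counter, called a shadow queue, which goes up when a task is sent
along the edge and goes down when the server completes a task. Flow balance shows
that the tail probability of a queue is at least the \emph{sum} of the tail
probabilities of its shadows. The contributions of the dispatchers can therefore
be added, however much their neighborhoods overlap, and each bound of \cite{gf}
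follows by Jensen's inequality. The proof never uses that tasks join a shortest
queue, so it covers all ergodic networks whose routing probabilities depend only
on the current queue lengths. It also gives $\beta_G$ the same bound as
$\alpha_G$, which improves on \cite{gf}. The consequence for sequences of networks
follows as well, with a necessary correction when the metrics do not converge.

Several ingredients come from earlier work. Giving each edge its own copy of a
server, with synchronized departures, is the edge simplification of \cite{skewed}
as used in \cite{gf}. There the dispatchers route according to the copies, which
is why a monotonicity theorem is required; our copies just record the decisions
made in the original network. Bounding the total number of tasks of one dispatcher
geometrically, passing to individual queues by a union bound, and averaging by
convexity are all steps taken in \cite{gf}. Flow balance across a cut is classical
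\cite{kelly}, and drift arguments for geometric tail bounds in queueing networks
appear in \cite{bgt}. What we add is the superadditivity inequality
\eqref{eq: superadditivity} and the resulting sum over dispatchers.

Section~\ref{sec: model} sets up the model and Section~\ref{sec: results} states
the results. Shadow queues are introduced in Section~\ref{sec: shadow}, and the
bounds are proved in Sections~\ref{sec: first} and~\ref{sec: second}. We close in
Section~\ref{sec: conclusion}. Two elementary lemmas are verified in
Appendix~\ref{app: proofs}.

\section{Model description}
\label{sec: model}

Let $G = (D, S, E)$ be a finite bipartite graph without isolated nodes, where $D$
is the set of dispatchers, $S$ is the set of servers and $E \subset D \times S$.
For any node $v$, we write $\calN(v)$ for its set of neighbors and
$\deg(v) := |\calN(v)|$. Tasks reach the dispatchers as independent Poisson
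processes with rates $\lambda(d) > 0$. Server $u$ works on one task at a time, and
its service times are independent and exponential with rate $\mu(u) > 0$.

A \emph{routing policy} assigns to each dispatcher $d$ and each vector of queue
lengths $x \in \N^S$ a probability distribution $p(d, \cdot, x)$ on $\calN(d)$,
from which the destination of a task arriving at $d$ is drawn. The model of
\cite{gf} is the case of JSQ, where $p(d, \cdot, x)$ is uniform over the
minimizers of $x$ in $\calN(d)$.

\begin{definition}
The \emph{load balancing process} $\bX$ is the continuous-time Markov chain on
$\N^S$ in which, from state $x$, the coordinate $x(u)$ increases by one at rate
$\sum_{d \in \calN(u)} \lambda(d) p(d, u, x)$ and decreases by one at rate
$\mu(u)\ind{x(u) \geq 1}$. It is \emph{ergodic} if the empty state is positive
recurrent.
\end{definition}

The empty state can be reached from every state, so an ergodic load balancing
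process has exactly one stationary distribution.

\subsection{Steady-state occupancy}

\begin{definition}
Let $X$ have the stationary distribution of an ergodic load balancing process. The
\emph{steady-state occupancy} is
\[
q(i) := \frac{1}{|S|} \sum_{u \in S} \ind{X(u) \geq i}
\quad \text{for} \quad i \in \N.
\]
\end{definition}

Since $q(0) = 1$, only the integers $i \geq 1$ are of interest.

\section{Main results}
\label{sec: results}

Fix positive constants $\lambda_0$ and $\mu_0$ such that
\begin{equation}
\label{eq: rates}
\lambda(d) \geq \lambda_0 \quad \text{for all} \quad d \in D
\qquad \text{and} \qquad
\mu(u) \leq \mu_0 \quad \text{for all} \quad u \in S,
\end{equation}
and put $\rho_0 := \lambda_0 / \mu_0$. The bounds are expressed through the
functions
\[
g_i(x) := \left(\frac{\rho_0}{x}\right)^{ix}
\quad \text{and} \quad
f_i(x) := \frac{g_i(x)}{x}.
\]
In the notation of \cite{gf}, we have $g_i(x) = [r(\rho_0, x)]^i$. Our first
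result says that each dispatcher contributes its own geometric term to the
occupancy.

\begin{theorem}
\label{the: sum}
Assume \eqref{eq: rates} and let $\bX$ be ergodic, with any routing policy as in
Section~\ref{sec: model}. Then $\deg(d) > \rho_0$ for all $d \in D$, and
\[
\Ex[q(i)] \geq \frac{1}{|S|} \sum_{d \in D} g_i(\deg(d))
\quad \text{for all} \quad i \geq 1.
\]
\end{theorem}

We prove this in Section~\ref{sec: first}. The sum can be estimated in terms of
either of the metrics introduced in \cite{gf}.

\begin{definition}
Let $\delta(u) := \min\{\deg(d) : d \in \calN(u)\}$. The \emph{flexibility
metrics} of $G$ are
\[
\alpha_G := \frac{1}{|S|} \sum_{u \in S} \delta(u)
\quad \text{and} \quad
\beta_G := \frac{1}{|D|} \sum_{d \in D} \deg(d) = \frac{|E|}{|D|}.
\]
We also write $\gamma_G := \min\{\alpha_G, \beta_G\}$.
\end{definition}

\begin{theorem}
\label{the: metrics}
Under the assumptions of Theorem~\ref{the: sum},
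\[
\Ex[q(i)] \geq \max\{f_i(\alpha_G), f_i(\beta_G)\}
= \frac{1}{\gamma_G}\left(\frac{\rho_0}{\gamma_G}\right)^{i\gamma_G}
\quad \text{for all} \quad i \geq 1.
\]
\end{theorem}

The proof is in Section~\ref{sec: second}, where we also see that $f_i$ is
decreasing on $[\max\{1, \rho_0\}, \infty)$, an interval that contains both
metrics. Theorems~1 and~2 of \cite{gf} assert, for JSQ and $i \geq 1 / \rho_0$,
that
\[
\Ex[q(i)] \geq f_i(\alpha_G)
\quad \text{and} \quad
\Ex[q(i)] \geq \frac{\rho_0}{\beta_G(\beta_G + 1) + \rho_0} f_i(\beta_G + 1),
\]
respectively. Theorem~\ref{the: metrics} contains the first inequality. It
strictly improves the second, because the fraction is less than one and
$f_i(\beta_G + 1) < f_i(\beta_G)$. The variants in \cite{gf} with a quantity
$\theta_G \geq \alpha_G$ in place of $\alpha_G$ also follow, since $f_i$ is
decreasing. Both of our bounds are attained when $G$ is a perfect matching with
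constant rates $\lambda_0 < \mu_0$, as then $\Ex[q(i)] = \rho_0^i$.

For sequences of networks we obtain the following, where $f_i(\infty) := 0$.

\begin{theorem}
\label{the: sequences}
Consider ergodic load balancing processes on graphs $G_n$, with steady-state
occupancies $q_n$. Suppose that \eqref{eq: rates} holds for all large $n$ with the
same $\lambda_0$ and $\mu_0$. Then, for all $i \geq 1$,
\[
\liminf_{n \to \infty} \Ex[q_n(i)]
\geq f_i\Big(\limsup_{n \to \infty} \gamma_{G_n}\Big)
\quad \text{and} \quad
\limsup_{n \to \infty} \Ex[q_n(i)]
\geq f_i\Big(\liminf_{n \to \infty} \gamma_{G_n}\Big).
\]
\end{theorem}

\begin{proof}
Theorem~\ref{the: metrics} gives $\Ex[q_n(i)] \geq f_i(\gamma_{G_n})$ for large
$n$. On $[\max\{1, \rho_0\}, \infty]$ the function $f_i$ is continuous and
decreasing, so it interchanges upper and lower limits.
\end{proof}

In particular, under these assumptions, if the mean occupancies converge to a
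sequence that decays faster than every geometric sequence, then both metrics tend
to infinity.

\begin{remark}
\label{rem: limits}
Theorem~3 of \cite{gf} bounds $\liminf_n \Ex[q_n(i)]$ in terms of the \emph{lower}
limits of the metrics. Theorem~\ref{the: sequences} implies that statement when
the metrics converge in $[1, \infty]$, and implies it in general with
$\limsup_n \Ex[q_n(i)]$ on the left. Some such adjustment is necessary. Take $n$
servers, JSQ routing, $\lambda \equiv 1$ and $\mu \equiv 2$. Let $G_n$ be a perfect
matching for odd $n$ and have a single dispatcher for even $n$. Both metrics have
lower limit one, so the bound stated in \cite{gf} is positive. However, equating
the arrival and departure rates gives $\Ex[q_n(i)] \leq \Ex[q_n(1)] = 1 / (2n)$
for even $n$.
\end{remark}

\section{Shadow queues}
\label{sec: shadow}

Suppose that $\bX$ is ergodic. We enlarge the state by one counter $y(d, u)$ for
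each edge.

\begin{definition}
The Markov chain $(\bX, \bY)$ takes values in the set of pairs
$(x, y) \in \N^S \times \N^E$ such that
\begin{equation}
\label{eq: domination}
y(d, u) \leq x(u) \quad \text{for all} \quad (d, u) \in E,
\end{equation}
and has the following transitions.
\begin{itemize}
\item \textit{Arrival along $(d, u)$.} At rate $\lambda(d) p(d, u, x)$, both
$x(u)$ and $y(d, u)$ increase by one.
\item \textit{Service at $u$.} At rate $\mu(u)\ind{x(u) \geq 1}$, the coordinate
$x(u)$ decreases by one, and so does every positive $y(d, u)$ with
$d \in \calN(u)$.
\end{itemize}
We call the coordinates of $\bY$ the \emph{shadow queues}.
\end{definition}

Both transitions preserve \eqref{eq: domination}. The rates do not involve $y$,
and the first component is the original load balancing process. By
\eqref{eq: domination}, the pair is at $(0, 0)$ exactly when $\bX$ is at $0$.
Hence $(0, 0)$ is positive recurrent and the pair has a stationary distribution.
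Let $(X, Y)$ have this distribution. The law of $X$ is stationary for $\bX$, so it
is the one that defines $q$.

The only property of the stationary distribution that we need is the following
standard form of flow balance, proved in Appendix~\ref{app: proofs}.

\begin{lemma}
\label{lem: balance}
Let $Z$ have a stationary distribution of a continuous-time Markov chain with
countably many states and bounded total jump rates. Let $F$ be an $\N$-valued
function of the state that changes by at most one in each transition. Denote by
$b(z)$ and $c(z)$ the total rates, in state $z$, of the transitions that increase
and decrease $F$, respectively. Then
\[
\Ex\left[c(Z)\ind{F(Z) \geq k}\right]
= \Ex\left[b(Z)\ind{F(Z) \geq k - 1}\right]
\quad \text{for all} \quad k \geq 1.
\]
\end{lemma}

It applies to $(\bX, \bY)$, whose total jump rate is at most
$\sum_d \lambda(d) + \sum_u \mu(u)$.

\section{Proof of Theorem \ref{the: sum}}
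\label{sec: first}

Fix $i \geq 1$ and consider first a server $u$. By \eqref{eq: domination}, each of
its shadow queues decreases at rate $\mu(u)$ whenever it is positive, just like
the queue of $u$ itself. Lemma~\ref{lem: balance} with $F = x(u)$ and with
$F = y(d, u)$ thus gives
\begin{align*}
\mu(u)\Pb(X(u) \geq i)
&= \sum_{d \in \calN(u)} \lambda(d)\,
\Ex\left[p(d, u, X)\ind{X(u) \geq i - 1}\right], \\
\mu(u)\Pb(Y(d, u) \geq i)
&= \lambda(d)\, \Ex\left[p(d, u, X)\ind{Y(d, u) \geq i - 1}\right]
\quad \text{for} \quad d \in \calN(u).
\end{align*}
Since $Y(d, u) \leq X(u)$, comparing the right-hand sides term by term yields
\begin{equation}
\label{eq: superadditivity}
\Pb(X(u) \geq i) \geq \sum_{d \in \calN(u)} \Pb(Y(d, u) \geq i).
\end{equation}

Consider now a dispatcher $d$ and its total
$T(d) := \sum_{u \in \calN(d)} Y(d, u)$. This sum changes by at most one in each
transition. It increases at rate $\lambda(d) \geq \lambda_0$ in every state, and
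decreases at rate at most $\mu_0 \deg(d)$. By Lemma~\ref{lem: balance},
\[
\mu_0 \deg(d)\, \Pb(T(d) \geq k) \geq \lambda_0\, \Pb(T(d) \geq k - 1)
\quad \text{for all} \quad k \geq 1.
\]
Hence $\Pb(T(d) \geq k) \geq (\rho_0 / \deg(d))^k$. Letting $k \to \infty$ shows
that $\deg(d) > \rho_0$.

If $T(d) \geq i\deg(d)$, then one of its $\deg(d)$ summands is at least $i$.
Therefore,
\begin{equation}
\label{eq: pigeonhole}
\sum_{u \in \calN(d)} \Pb(Y(d, u) \geq i)
\geq \Pb(T(d) \geq i\deg(d)) \geq g_i(\deg(d)).
\end{equation}
Summing \eqref{eq: superadditivity} over the servers and \eqref{eq: pigeonhole}
over the dispatchers, we conclude that
\[
|S|\, \Ex[q(i)] \geq \sum_{(d, u) \in E} \Pb(Y(d, u) \geq i)
\geq \sum_{d \in D} g_i(\deg(d)).
\]
This proves Theorem~\ref{the: sum}. \qed

\section{Proof of Theorem \ref{the: metrics}}
\label{sec: second}

By Theorem~\ref{the: sum}, the degrees of the dispatchers lie in
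$I := [\max\{1, \rho_0\}, \infty)$, and hence so do $\alpha_G$ and $\beta_G$. The
next lemma is checked in Appendix~\ref{app: proofs}.

\begin{lemma}
\label{lem: convexity}
For each $i \geq 1$, both $g_i$ and $f_i$ are strictly decreasing and convex on
$I$.
\end{lemma}

For $\alpha_G$, we split the term of each dispatcher equally among its edges, keep
at each server one edge to a dispatcher of minimum degree, and apply Jensen's
inequality to $f_i$:
\[
\sum_{d \in D} g_i(\deg(d)) = \sum_{(d, u) \in E} f_i(\deg(d))
\geq \sum_{u \in S} f_i(\delta(u)) \geq |S| f_i(\alpha_G).
\]
For $\beta_G$, we apply Jensen's inequality to $g_i$ and use that $|E| \geq |S|$,
which holds because no server is isolated:
\[
\sum_{d \in D} g_i(\deg(d)) \geq |D| g_i(\beta_G) = |E| f_i(\beta_G)
\geq |S| f_i(\beta_G).
\]
Theorem~\ref{the: sum} now gives
$\Ex[q(i)] \geq \max\{f_i(\alpha_G), f_i(\beta_G)\}$. The maximum equals
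$f_i(\gamma_G)$ because $f_i$ is decreasing, which proves
Theorem~\ref{the: metrics}. \qed

\section{Conclusion}
\label{sec: conclusion}

The two lower bounds of \cite{gf} are two ways of averaging one inequality, in
which every dispatcher contributes a term determined by its degree. That
inequality follows from flow balance alone. As a result, when the arrival rates
are bounded below and the service rates are bounded above, no stable policy that
routes on the current queue lengths can compensate for bounded flexibility: the
mean occupancy retains a geometric lower bound, whatever the size of the network.

\begin{appendices}

\section{Additional proofs}
\label{app: proofs}

\begin{proof}[Proof of Lemma \ref{lem: balance}]
For $j \geq 1$, the generator maps $\ind{F \geq j}$ to
$b\ind{F = j - 1} - c\ind{F = j}$. The indicator and the rates are bounded, so
this drift has mean zero under a stationary distribution. Thus
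$\Ex[c(Z)\ind{F(Z) = j}] = \Ex[b(Z)\ind{F(Z) = j - 1}]$, and it remains to sum
over $j \geq k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem: convexity}]
For $x \in I$ we have $x \geq 1$ and $\ell := 1 + \log(x / \rho_0) \geq 1$, so
\[
g_i'(x) = -i\ell\, g_i(x) < 0
\quad \text{and} \quad
g_i''(x) = \left(i^2\ell^2 - \frac{i}{x}\right) g_i(x) \geq 0.
\]
It follows that $f_i' = g_i' / x - g_i / x^2 < 0$ and
$f_i'' = g_i'' / x - 2g_i' / x^2 + 2g_i / x^3 > 0$ on $I$.
\end{proof}

\end{appendices}

\end{document}
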